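\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{defin}{Definition}

\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\ex}{\mathrm e}
\newcommand{\ic}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Cs}{\mathbb C}
\newcommand{\Ts}{\mathbb T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\pw}{\partial_\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

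\title{A damped Koopman-Hill method for linear periodic and quasi-periodic dynamics: error bounds for all times and convergence to the top Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koopman-Hill projection approximates the fundamental solution matrix of a linear time-periodic system by one matrix exponential of the truncated Hill matrix. Bayer and Leine proved an error bound that grows exponentially in time, and conjectured a time-independent bound for all analytic systems. We show that the conjecture fails for an exponentially stable scalar equation, and that it becomes true for all exponentially stable analytic systems once the outermost harmonics are suitably damped. The result covers quasi-periodic systems with any number of frequencies, without reducibility or Diophantine conditions. The bound is explicit in terms of a growth bound for the true solution. For each system, its exponential rate is the best attainable with the given harmonics. Whenever the differentiated Fourier series of the system matrix converges absolutely, a finite Lyapunov inequality yields guaranteed upper bounds that converge to the top Lyapunov exponent. Under the same assumption, twice this exponent is the limit of the rightmost eigenvalue of a tapered Hill matrix for quadratic observables. Ordinary Hill eigenvalues cannot serve this purpose: a stable and an unstable two-frequency system can have the same Hill spectrum at every truncation order.
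\end{abstract}

\section{Introduction}

The Koopman-Hill projection of Bayer and Leine~\cite{BL23} replaces a linear time-periodic system by a larger time-invariant one. Its known error bound~\cite{BL25} grows exponentially with time, so it does not say whether the two systems have the same long-term behavior. The numerical results in~\cite{BL25} showed no such growth, and that paper closes with the conjecture that a time-independent bound exists for all analytic systems. The present work disproves the conjecture for the original method and proves it, for exponentially stable systems, after a diagonal modification. The proof of the new bound needs no Floquet theory. It therefore also gives a convergent Hill method for quasi-periodic dynamics.

We study the systems
\begin{align}\label{eq:ode}
\dot y(t)=J(\theta+\omega t)\,y(t),\qquad J(\theta)=\sum_{k\in\Z^d}J_k\ex^{\ic k\cdot\theta}\in\Cs^{n\times n},
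\end{align}
with $d$ rationally independent frequencies $\omega\in\R^d$ and an initial phase $\theta\in\Ts^d=(\R/2\pi\Z)^d$. They describe parametric excitation, as well as small perturbations of periodic ($d=1$) and quasi-periodic ($d\geq2$) motions of nonlinear systems. In the time domain, their stability is examined by integrating over one period or, for $d\geq 2$, by estimating Lyapunov exponents along a long trajectory, see e.g.~\cite{Wu25}. In the frequency domain one works with the Hill matrix, which the harmonic balance method supplies as its Jacobian.

For $d=1$, some eigenvalues of the truncated Hill matrix converge to Floquet exponents~\cite{Zhou04}, and sorting criteria are used to find them~\cite{LT10}. The other eigenvalues are not harmless. Riedinger and Daafouz~\cite{RD22} related them to one-sided truncations and pointed out that a stable system may have unstable truncations of every order. For $d\geq2$, a Floquet form need not exist~\cite{Eli92}, and the usual justification of Hill's method is not available.

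The Koopman-Hill projection uses the exponential of the Hill matrix instead of its eigenvalues, and has recently been extended to differential-algebraic equations~\cite{SBL26}. If $d=1$ and $\norm{J_k}\leq a\ex^{-b\abs k}$ with $b>\ln2$, its error at truncation order $N$ is at most $(2\ex^{-b})^N(\ex^{4at}-1)$~\cite{BL25}. For time-periodic Schr\"odinger equations, Mizuta and Fujii~\cite{MF23} bounded the error of essentially the same construction. In both estimates, the order $N$ that guarantees a given accuracy of a single exponential grows linearly with~$t$.

We subtract from the Hill matrix a diagonal matrix that acts only on the outermost harmonics, and call this an absorbing layer. The layer can be chosen as a function of $N$ alone. The results are as follows.
\begin{enumerate}
\item For every exponentially stable system~\eqref{eq:ode} with analytic $J$, the damped projection converges exponentially in $N$, uniformly for $t\geq0$ (Theorem~\ref{thm:error}). We determine the rate exactly and show that no approximation with the same harmonics has a better one (Theorem~\ref{thm:rate}). For systems that are not exponentially stable, the same holds with an exponential weight in time.
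\item If $\sum_k\abs k\norm{J_k}<\infty$, a finite Lyapunov inequality gives guaranteed upper bounds that converge to the top Lyapunov exponent (Theorem~\ref{thm:cert}). The exponent is also obtained from the rightmost eigenvalue of a lift to quadratic observables (Theorem~\ref{thm:quad}). For $d=2$, the eigenvalues of the ordinary Hill matrices do not determine stability (Theorem~\ref{thm:twins}).
\item For the unmodified projection with $d=1$ and analytic $J$, we identify the threshold for exponential weights under which the error is uniformly small (Theorem~\ref{thm:edge}). For the stable equation $\dot y=(-\frac12+2\cos t)y$, the error is unbounded in time for every $N\geq2$ (Theorem~\ref{thm:scalar}).
\end{enumerate}

Several tools come from other settings. Artificial damping is familiar from absorbing boundaries~\cite{KK86} and spectral viscosity~\cite{Tad89}, and has been used to stabilize harmonic balance solvers~\cite{HE14}. The bi-infinite Hill matrix generates an evolution semigroup in the sense of~\cite{CL99}. The windows in Theorem~\ref{thm:cert} follow the spectral inclusion method of~\cite{CCL24}, and Theorem~\ref{thm:edge} uses limit operators~\cite{Lin06}. Theorem~\ref{thm:quad} combines Fej\'er smoothing, as used for transfer operators~\cite{CF20}, with regularization of a cocycle by noise~\cite{You86} and Birkhoff's contraction of cones~\cite{Bir57}.

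Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:main} derives the error bound. Section~\ref{sec:stability} treats the determination of stability, and Section~\ref{sec:edge} the unmodified projection. Three proofs are deferred to Section~\ref{sec:proofs}. The two counterexamples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Theoretical background and notation}\label{sec:background}

Vectors carry the Euclidean norm, and matrices and operators the induced norm. For indices and phases, $\abs\cdot$ is the maximum norm and $\abs\cdot_1$ the $1$-norm. Integrals over $\Ts^d$ are normalized to total mass one, and $\pw=\omega\cdot\nabla_\theta$. Throughout the paper we assume
\begin{align}\label{eq:L}
L:=\sum_{k\in\Z^d}\abs k_1\norm{J_k}<\infty .
\end{align}
In particular, $J$ is continuously differentiable. The mean value $J_0$ does not contribute to $L$.

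\subsection{Growth of the fundamental solution matrix}

Let $\Phi(t,\theta)$ be the fundamental solution matrix of Equation~\eqref{eq:ode} with $\Phi(0,\theta)=I$. Differentiating $\Phi(t+s,\theta)=\Phi(t,\theta+\omega s)\Phi(s,\theta)$ at $s=0$ gives
\begin{align}\label{eq:backward}
\partial_t\Phi=\pw\Phi+\Phi J(\theta).
\end{align}
The \emph{top Lyapunov exponent} is
\begin{align}\label{eq:alpha}
\alpha=\lim_{t\to\infty}\frac1t\int\ln\norm{\Phi(t,\theta)}\dd\theta
=\lim_{t\to\infty}\frac1t\ln\max_{\theta\in\Ts^d}\norm{\Phi(t,\theta)} .
\end{align}
Both limits exist by subadditivity. They agree by Furman's theorem~\cite{Fur97}: for a continuous subadditive cocycle over a uniquely ergodic map, the averaged growth rate bounds the asymptotic growth rate uniformly in the base point. We apply it to a time step $h$ for which translation by $h\omega$ is uniquely ergodic. Thus, for every $\gamma>\alpha$ there is a $K\geq1$ such that the \emph{growth bound}
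\begin{align}\label{eq:growth}
\norm{\Phi(t,\theta)}\leq K\ex^{\gamma t}\qquad\text{for all }t\geq0
\end{align}
holds for all $\theta\in\Ts^d$. The system is \emph{exponentially stable} if $\alpha<0$. For $d=1$, $\alpha$ is the largest real part of a Floquet exponent.

\subsection{The Hill matrix and the Koopman-Hill projection}

We identify $z\in\ell^2(\Z^d;\Cs^n)$ with $u(\theta)=\sum_kz_k\ex^{\ic k\cdot\theta}$. Multiplication by $J$ becomes the bounded operator $(\cJ z)_k=\sum_lJ_{k-l}z_l$, and the infinite Hill matrix is $H_\infty=\cJ-\diag(\ic k\cdot\omega)$. It represents $J-\pw$. By the method of characteristics, it generates the operators
\begin{align}\label{eq:U}
(U(t)u)(\theta+\omega t)=\Phi(t,\theta)u(\theta),\qquad \norm{U(t)}=\max_{\theta\in\Ts^d}\norm{\Phi(t,\theta)} .
\end{align}
For every $z\in\ell^2$, each component of $U(t)z$ is continuously differentiable and satisfies its row of $\dot z=H_\infty z$.

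Let $Cz=z_0$. By Equation~\eqref{eq:U}, the block row $R(t)=CU(t)$ consists of the Fourier coefficients of the fundamental solution matrix with respect to the phase:
\begin{align}\label{eq:R}
R_k(t)=\int\Phi(t,\theta)\ex^{\ic k\cdot\theta}\dd\theta,\qquad \Phi(t,\theta)=\sum_kR_k(t)\ex^{-\ic k\cdot\theta}.
\end{align}
The series converges in $L^2$, and uniformly if $J$ is analytic. Let $\Pi$ be the projection onto the indices $\abs k\leq N$, and $\Pi^\perp=I-\Pi$. The truncated Hill matrix $H$ is $\Pi H_\infty\Pi$, acting on the range of $\Pi$. With the block column $W_\theta=(\ex^{-\ic k\cdot\theta}I)_{\abs k\leq N}$, the Koopman-Hill projection is
\begin{align}\label{eq:KH}
\Phi(t,\theta)\approx C\ex^{Ht}W_\theta .
\end{align}
For $d=1$ and $\theta=0$, this is the formula of~\cite{BL23,BL25}.

\subsection{Absorbing layers}

\begin{defin}[Damped Hill matrix]
A \emph{layer} is given by an integer width $1\leq w\leq N$ and two rates $0<\delta<\nu$. With $M=N-w$, set
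\begin{align}\label{eq:layer}
\tau_j=\delta\left(\frac\nu\delta\right)^{\max\{j-M,0\}/w},\qquad
\Sigma=\diag\big((\tau_{\abs k}-\delta)I\big)_{\abs k\leq N},\qquad A=H-\Sigma .
\end{align}
The \emph{standard layer} for $N\geq2$ has $w=\lceil\sqrt N\,\rceil$, $\delta=N^{-1/4}$ and $\nu=N^{1/4}$.
\end{defin}
The damping vanishes for $\abs k\leq M$ and rises to $\nu-\delta$ at $\abs k=N$. The matrix $A$ has the same size and the same off-diagonal entries as $H$.

\section{Main result: Time-independent error bound}\label{sec:main}

By Equation~\eqref{eq:U}, the infinite Hill matrix has exactly the growth of the original system. A sharp truncation can destroy this property. Our first theorem shows that a layer restores it, up to an arbitrarily small loss in the exponent and uniformly in $N$.

\begin{theorem}[Transfer of growth bounds]\label{thm:transfer}
Let the growth bound~\eqref{eq:growth} hold on $\Ts^d$, and let the layer satisfy
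\begin{align}\label{eq:cond}
\nu\geq4KL,\qquad w\geq\frac{5KL}{\delta}\ln\frac\nu\delta .
\end{align}
Then $\norm{\ex^{At}}\leq2K\ex^{(\gamma+\delta)t}$ for all $t\geq0$.
\end{theorem}
\noindent Theorem~\ref{thm:transfer} is proven in Section~\ref{sec:proof:transfer}. For any fixed $K$ and $L$, the standard layer satisfies~\eqref{eq:cond} once $N$ is large.

For exponential convergence we use the decay assumption of~\cite{BL25}, without a lower limit on the decay rate.
\begin{assu}\label{assu}
There are $a,b>0$ with $\norm{J_k}\leq a\ex^{-b\abs k}$ for all $k\in\Z^d$.
\end{assu}
This is equivalent to real analyticity of $J$. It makes $J$ holomorphic near the strip $S_\beta=\{\theta\in\Cs^d:\abs{\im\theta}_1\leq\beta\}$ for every $\beta<b$. We say that~\eqref{eq:growth} \emph{holds on $S_\beta$} if $J$ is holomorphic near $S_\beta$ and the inequality is true for all $\theta\in S_\beta$. Let $\beta_*(\gamma)$ be the supremum of all $\beta$ for which this is the case with some $K$.

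\begin{lemma}[Complex phases]\label{lem:strip}
Let Assumption~\ref{assu} hold and $\gamma>\alpha$. Then $\beta_*(\gamma)>0$. If $d=1$, then $\beta_*(\gamma)\geq b$.
\end{lemma}
\begin{proof}
Take a growth bound on $\Ts^d$ with constants $K_0$ and $\gamma_0<\gamma$. Variation of constants and Gronwall's inequality give
\begin{align}\label{eq:gronwall}
\norm{\Phi(t,\theta)}\leq K_0\exp\Big(\gamma_0t+K_0t\sum_k\norm{J_k}(\ex^{\beta\abs k}-1)\Big)\qquad\text{on }S_\beta,
\end{align}
and the sum tends to zero with $\beta$. For $d=1$, let $\Psi$ be an invertible holomorphic solution of $\omega\Psi'=J\Psi$ in $\abs{\im\theta}<b$. The matrix $B(x,y)=\Psi(x+\ic y)\Psi(x)^{-1}$ is $2\pi$-periodic in $x$, and
\[
\Phi(t,x+\ic y)=B(x+\omega t,y)\,\Phi(t,x)\,B(x,y)^{-1}.
\]
Both outer factors are bounded for $\abs y\leq\beta<b$.
\end{proof}

\begin{theorem}[Error bound of the damped Koopman-Hill projection]\label{thm:error}
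Let the growth bound~\eqref{eq:growth} hold on $S_\beta$ with $\beta>0$, and let the layer satisfy~\eqref{eq:cond}. Then, for all $t\geq0$ and $\theta\in\Ts^d$,
\begin{align}\label{eq:bound}
\norm{\Phi(t,\theta)-C\ex^{At}W_\theta}\leq\frac{4K^2\nu}{\delta}\,(2N+1)^{d/2}\,\ex^{(\gamma+\delta)t}\sum_{\abs k>N-w}\ex^{-\beta\abs k}.
\end{align}
In particular, every exponentially stable system satisfying Assumption~\ref{assu} has an error bound that is independent of $t\geq0$ and decays exponentially with $N$. This holds for a suitable layer with fixed $w,\delta,\nu$, and for the standard layer once $N$ is large.
\end{theorem}

\begin{proof}
Denote the sum in~\eqref{eq:bound} by $s$. In Equation~\eqref{eq:R}, shift the contour in a variable $\theta_j$ with $\abs{k_j}=\abs k$. This gives $\norm{R_k(t)}\leq K\ex^{\gamma t}\ex^{-\beta\abs k}$. Since $\dot R=RH_\infty$, the finite block row $E(t)=R(t)\Pi-C\ex^{At}$ satisfies
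\begin{align}\label{eq:residual}
\dot E=EA+r,\qquad E(0)=0,\qquad r=R\Pi\Sigma+R\Pi^\perp\cJ\Pi .
\end{align}
Only blocks $R_k$ with $\abs k>M$ occur in $r$. Moreover, $\norm\Sigma\leq\nu$ and $\norm{\Pi^\perp\cJ\Pi}\leq\sum_{k\neq0}\norm{J_k}\leq L\leq\nu/4$. Hence $\norm{r(t)}\leq\frac54\nu Ks\,\ex^{\gamma t}$, and Theorem~\ref{thm:transfer} yields
\[
\norm{E(t)}\leq\int_0^t\norm{r(t')}\,\big\Vert\ex^{A(t-t')}\big\Vert\dd t'\leq\frac{5K^2\nu}{2\delta}\,s\,\ex^{(\gamma+\delta)t}.
\]
The error of the projection is
\begin{align}\label{eq:split}
\Phi(t,\theta)-C\ex^{At}W_\theta=E(t)W_\theta+\sum_{\abs k>N}R_k(t)\ex^{-\ic k\cdot\theta}.
\end{align}
Here $\norm{W_\theta}=(2N+1)^{d/2}$, and the last sum has norm at most $Ks\,\ex^{\gamma t}$. As $K\geq1$ and $\nu>\delta$, Equation~\eqref{eq:bound} follows. If $\alpha<0$, choose $\gamma\in(\alpha,0)$, take $K$ and $\beta$ from Lemma~\ref{lem:strip}, and require $\delta\leq-\gamma$.
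\end{proof}

The bound involves $n$, $J_0$ and $\omega$ only through the growth bound of the true solution. In particular, no small divisors appear. The prefactor and the width in~\eqref{eq:cond} are conservative, but the exponential rate is exact.

\begin{theorem}[Exact convergence rate]\label{thm:rate}
Let Assumption~\ref{assu} hold and $\gamma>\alpha$. For approximations $\Phi_N(t,\theta)$, set
\[
\mathcal E_N=\sup_{t\geq0,\ \theta\in\Ts^d}\ex^{-\gamma t}\norm{\Phi(t,\theta)-\Phi_N(t,\theta)} .
\]
If every $\Phi_N(t,\cdot)$ is a trigonometric polynomial with harmonics $\abs k\leq N$, then
\begin{align}\label{eq:rate}
\limsup_{N\to\infty}\frac1N\ln\mathcal E_N\geq-\beta_*(\gamma).
\end{align}
Equality holds for $\Phi_N=C\ex^{At}W_\theta$ with the standard layer.
\end{theorem}

\begin{proof}
Suppose that $\mathcal E_N\leq\ex^{-\beta N}$ for some $\beta>0$ and all large $N$. Taking $N=\abs k-1$ gives $\norm{R_k(t)}\leq c\,\ex^{\gamma t}\ex^{-\beta\abs k}$ for large $\abs k$. The same estimate holds for the remaining $k$ because $\gamma>\alpha$. For each $\beta'<\beta$, the series~\eqref{eq:R} therefore extends $\Phi$ to $S_{\beta'}$. The extension is holomorphic in $\theta$, jointly continuous, and bounded by $c'\ex^{\gamma t}$. For small $h>0$, the matrix $B=\int_0^h\Phi(t,\cdot)\dd t$ is invertible on $S_{\beta'}$. Integrating Equation~\eqref{eq:backward} gives
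\[
J=B^{-1}\big(\Phi(h,\cdot)-I-\pw B\big),
\]
so $J$ extends holomorphically to the interior of $S_{\beta'}$. By the identity theorem, the extension of $\Phi$ is the fundamental solution matrix at complex phases. Hence $\beta\leq\beta_*(\gamma)$, which proves~\eqref{eq:rate}.

Conversely, let $0<\beta'<\beta<\beta_*(\gamma)$, and fix $\gamma_0\in(\alpha,\gamma)$. For $x+\ic y\in S_{\beta'}$, apply the three-lines theorem to $\zeta\mapsto\Phi(t,x+\zeta y\beta/\beta')$ on $0\leq\im\zeta\leq1$, and evaluate at $\zeta=\ic\beta'/\beta$. This gives a growth bound on $S_{\beta'}$ with exponent $\gamma'=\gamma_0+(\gamma-\gamma_0)\beta'/\beta<\gamma$. For large $N$, the standard layer satisfies~\eqref{eq:cond} and $\gamma'+\delta\leq\gamma$. Theorem~\ref{thm:error} then gives $\mathcal E_N\leq\ex^{-\beta'N+o(N)}$.
\end{proof}

For periodic systems, Lemma~\ref{lem:strip} shows that the rate is the full decay rate of the Fourier coefficients of $J$. For $d\geq2$ it can be smaller, because solutions may grow faster at complex phases. Section~\ref{sec:twins} contains an example.

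\section{Determining stability without Floquet theory}\label{sec:stability}

A quasi-periodic system has no monodromy matrix whose eigenvalues could be examined. This section gives two ways to obtain $\alpha$ from finite matrices. Both require only the standing assumption~\eqref{eq:L}.

\subsection{Guaranteed bounds from a Lyapunov inequality}

We call a Hermitian matrix $Y>0$ a \emph{certificate for the rate $\gamma$} if
\begin{align}\label{eq:cert}
A^*Y+YA\leq2\gamma Y-I\qquad\text{and}\qquad\pi L\norm Y\leq M+1 .
\end{align}
If a certificate exists, then $A-\gamma I$ is Hurwitz, and the smallest candidate for $Y$ solves the first relation with equality. Testing a rate thus takes one algebraic Lyapunov equation.

\begin{theorem}[Complete stability test]\label{thm:cert}~
\begin{enumerate}
\item[i)] For any $N$ and any layer, a certificate implies~\eqref{eq:growth} on $\Ts^d$ with $K=(\norm Y\norm{Y^{-1}})^{1/2}$.
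\item[ii)] Let~\eqref{eq:growth} hold on $\Ts^d$, let the layer satisfy~\eqref{eq:cond}, and let $M+1\geq2\pi K^2L/\delta$. Then there is a certificate for the rate $\gamma+2\delta$.
\end{enumerate}
Consequently, for the standard layer, the infimum $\gamma_N$ of all certified rates satisfies $\gamma_N\geq\alpha$ and $\gamma_N\to\alpha$. The system is exponentially stable if and only if $\gamma_N<0$ for some $N$.
\end{theorem}

\begin{proof}
i) Define the window
\[
\chi_k=(M+1)^{-d/2}\prod_{j=1}^d\cos\frac{\pi k_j}{2M+2}\quad\text{for }\abs k\leq M,\qquad\chi_k=0\quad\text{otherwise}.
\]
It has $\ell^2$-norm one. Its difference with a unit translate has norm $2\sin\frac{\pi}{4M+4}$, because each factor is the lowest Dirichlet eigenvector of the second difference. Hence $\norm{\chi-\chi_{\cdot-p}}\leq\pi\abs p_1/(2M+2)$.

Let $z(t)=U(t)z(0)$. For $m\in\Z^d$, define the finite vector $y^m=(\chi_kz_{m+k})_{\abs k\leq N}$. As $\Sigma y^m=0$, it satisfies
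\[
\dot y^m=(A-\ic\,m\cdot\omega)y^m+f^m,\qquad f^m_k=\sum_pJ_p(\chi_k-\chi_{k-p})z_{m+k-p}.
\]
Summation over $m$ and Minkowski's inequality in $p$ give
\[
\sum_m\norm{y^m}^2=\norm z^2,\qquad\Big(\sum_m\norm{f^m}^2\Big)^{1/2}\leq\frac{\pi L}{2M+2}\norm z .
\]
Put $V=\sum_m(y^m)^*Yy^m$. We differentiate each summand, integrate in time and sum. The imaginary shifts drop out, so $V$ is locally absolutely continuous with
\[
\dot V\leq2\gamma V-\norm z^2+\frac{\pi L\norm Y}{M+1}\norm z^2\leq2\gamma V .
\]
Since $\norm{Y^{-1}}^{-1}\norm z^2\leq V\leq\norm Y\norm z^2$, the claim follows from Equation~\eqref{eq:U}.

ii) By Theorem~\ref{thm:transfer}, the matrix $Y=\int_0^\infty\ex^{-2(\gamma+2\delta)t}\ex^{A^*t}\ex^{At}\dd t$ exists and has norm at most $2K^2/\delta$. It is positive definite and solves the Lyapunov equation for the rate $\gamma+2\delta$.

For every $\gamma>\alpha$, the standard layer meets the conditions of ii) for large $N$. This proves the last statements.
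\end{proof}

Under Assumption~\ref{assu}, a certificate and Equation~\eqref{eq:gronwall} supply all constants in Theorem~\ref{thm:error}. The error bound can therefore be evaluated without integrating the differential equation.

\subsection{An eigenvalue formula using quadratic observables}

The Hill matrix describes observables that are linear in $y$. Section~\ref{sec:twins} shows that its eigenvalues can miss an instability when $d=2$. Quadratic observables behave better, because the evolution of $X=yy^*$ preserves positive semidefiniteness. We truncate in a way that keeps this property. Set
\begin{align}\label{eq:param}
\eta=N^{-1/8},\qquad\varrho=N^{1/2},\qquad f_k=\prod_{j=1}^d\Big(1-\frac{\abs{k_j}}{N+1}\Big).
\end{align}
The \emph{tapered quadratic Hill matrix} $G$ acts on families $(X_k)_{\abs k\leq N}$ of $n\times n$ matrices by
\begin{align}\label{eq:G}
(GX)_k=f_k\Big(\sum_{\abs l\leq N}\big(J_{k-l}X_l+X_lJ_{l-k}^*\big)+\eta\tr(X_k)I\Big)-\big(\ic k\cdot\omega+\varrho(1-f_k)\big)X_k .
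\end{align}
It has size $n^2(2N+1)^d$, and the parameters~\eqref{eq:param} do not depend on the system.

\begin{theorem}[The top Lyapunov exponent as a limit of eigenvalues]\label{thm:quad}
Let $\Lambda_N$ be the largest real part of an eigenvalue of $G$. For large $N$, the number $\Lambda_N$ is itself an eigenvalue, and
\[
\lim_{N\to\infty}\Lambda_N=2\alpha .
\]
\end{theorem}
\noindent The proof is given in Section~\ref{sec:proof:quad}. The theorem involves no sorting and no gap condition on the Lyapunov spectrum.

\section{Long-time behavior of the unmodified projection}\label{sec:edge}

We now return to the projection~\eqref{eq:KH} without a layer, for $d=1$. For an interval $\mathcal I\subset\Z$, let $H_{\mathcal I}$ be the compression of $H_\infty$ to the indices in $\mathcal I$. Shifting indices shows that
\begin{align}\label{eq:shift}
H_{\mathcal I+m}\ \text{ is unitarily equivalent to }\ H_{\mathcal I}-\ic\omega m .
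\end{align}
Seen from either of its ends, $H=H_{[-N,N]}$ therefore approaches one of the \emph{edge operators} $H_+=H_{[0,\infty)}$ and $H_-=H_{(-\infty,0]}$, cf.~\cite{RD22}. They have compact resolvents, so their spectra are discrete and their generalized eigenspaces have finite dimension.

\begin{defin}[Edge exponent]
An eigenvalue of $H_+$ or $H_-$ is \emph{visible} if it has a generalized eigenvector with infinitely many nonzero blocks. The \emph{edge exponent} $\mu$ is the supremum of $\alpha$ and the real parts of all visible eigenvalues.
\end{defin}

\begin{theorem}[Growth threshold of the unmodified projection]\label{thm:edge}
Let $d=1$ and let Assumption~\ref{assu} hold.
\begin{enumerate}
\item[i)] For $\gamma>\mu$ and $0<\beta<b$ there is a constant $c$ such that, for all large $N$,
\[
\norm{\Phi(t,\theta)-C\ex^{Ht}W_\theta}\leq c\,\ex^{-\beta N}\ex^{\gamma t}\qquad\text{for all }t\geq0,\ \theta\in\Ts .
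\]
\item[ii)] For $\alpha<\gamma<\mu$ there are infinitely many $N$ such that $\ex^{-\gamma t}\norm{\Phi(t,\theta)-C\ex^{Ht}W_\theta}$ is unbounded on $[0,\infty)\times\Ts$.
\end{enumerate}
\end{theorem}
\noindent The proof is carried out in Section~\ref{sec:proof:edge}. For an exponentially stable system, the bound conjectured in~\cite{BL25}, taken uniformly in the initial phase and for large $N$, thus holds if $\mu<0$ and fails if $\mu>0$.

\section{Proofs for the growth and spectral statements}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:transfer}: Transfer of growth bounds}\label{sec:proof:transfer}

The idea is to compare $\ex^{At}$ with the exact evolution followed by the damping. The defect is a commutator. It is small inside the layer because the damping varies slowly, and short-lived at the edge because the damping is strong there.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
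Let $g_j(t)=\ex^{-t\tau_j}$ for $0\leq j\leq N$ and $g_j(t)=0$ for $j>N$. Consider the diagonal operator $S(t)=\diag(g_{\abs k}(t)I)$ on $\ell^2$. With $\kappa=w^{-1}\ln(\nu/\delta)$, consecutive values of $\ln\tau_j$ differ by at most $\kappa$. The mean value theorem in the variable $\ln\tau$ gives
\[
\abs{g_{j+1}(t)-g_j(t)}\leq q(t):=\kappa\sup_{\tau\geq\delta}t\tau\ex^{-t\tau}+\ex^{-\nu t}\qquad\text{for all }j\geq0,
\]
where the last term accounts for $j=N$. The supremum is $1/\ex$ for $0<t\leq1/\delta$ and $t\delta\ex^{-t\delta}$ afterwards. By~\eqref{eq:cond},
\begin{align}\label{eq:half}
KL\int_0^\infty q(t)\dd t=KL\Big(\frac{3\kappa}{\ex\delta}+\frac1\nu\Big)\leq\frac3{5\ex}+\frac14<\frac12 .
\end{align}
The commutator $[S,\cJ]=S\cJ-\cJ S$ has the blocks $(g_{\abs k}-g_{\abs l})J_{k-l}$, whose norms are at most $q\abs{k-l}\norm{J_{k-l}}$. Young's convolution inequality gives $\norm{[S(t),\cJ]}\leq Lq(t)$.

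The operator $S(t)U(t)$ maps into the range of $\Pi$ and equals $\Pi$ at $t=0$. Diagonal operators with scalar blocks commute, so
\[
\frac{\mathrm d}{\mathrm dt}(SU)=-(\Sigma+\delta)SU+SH_\infty U=(A-\delta)SU+\Pi[S,\cJ]U .
\]
Variation of constants yields
\[
\ex^{(A-\delta)t}\Pi=S(t)U(t)-\int_0^t\ex^{(A-\delta)(t-s)}\,\Pi[S(s),\cJ]U(s)\dd s .
\]
Put $v(t)=\ex^{-(\gamma+\delta)t}\norm{\ex^{At}}$. Using $\norm S\leq1$, $\norm{U(t)}\leq K\ex^{\gamma t}$ and~\eqref{eq:half}, we obtain
\[
v(t)\leq K+KL\int_0^tq(s)v(t-s)\dd s\leq K+\frac12\max_{[0,t]}v .
\]
Taking the maximum over any bounded time interval gives $v\leq2K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quad}: Convergence of the rightmost eigenvalue}\label{sec:proof:quad}

We identify $(X_k)$ with the trigonometric polynomial $X(\theta)=\sum_kX_k\ex^{\ic k\cdot\theta}$. Let $F=\sum_{\abs k\leq N}f_k\ex^{\ic k\cdot\theta}$ be the Fej\'er kernel. It is nonnegative, has integral one, and satisfies $\int\abs\xi F(\xi)\dd\xi=O(N^{-1}\ln N)$, where $\xi$ ranges over $[-\pi,\pi]^d$. Equation~\eqref{eq:G} reads
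\begin{align}\label{eq:Gfun}
GX=-\pw X-\varrho X+F*\big((\varrho+\cK)X\big),\qquad\cK X=JX+XJ^*+\eta\tr(X)I .
\end{align}
The adjoint of $\cK$ for the trace pairing is $\cK^*Q=J^*Q+QJ+\eta\tr(Q)I$. We write $j_0=\max_\theta\norm{J(\theta)}$.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
\emph{Positivity.} Let $N$ be so large that $\varrho\eta\geq2j_0^2$. For $X\geq0$,
\begin{align}\label{eq:pos}
(\varrho+\cK)X=\varrho^{-1}(\varrho+J)X(\varrho+J)^*-\varrho^{-1}JXJ^*+\eta\tr(X)I\geq\tfrac\eta2\tr(X)I .
\end{align}
The polynomials with positive semidefinite values form a closed, pointed, convex cone with nonempty interior in the real space of Hermitian-valued polynomials with harmonics $\abs k\leq N$. The complexification of this space is the space on which $G$ acts. Translations preserve the cone, and so does the last term of $G$ in~\eqref{eq:Gfun}. By the Lie product formula, $\ex^{Gt}$ preserves the cone for $t\geq0$. For such a matrix, the largest real part of the spectrum is an eigenvalue with an eigenvector in the cone~\cite{SV70}. Hence $GX=\Lambda_NX$ for some $X\geq0$, $X\neq0$.

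Put $V=(\varrho+\cK)X$. Both $F$ and $\tr X$ are positive almost everywhere, so~\eqref{eq:pos} gives $F*V>0$ everywhere. If $v^*X(\theta)v=0$ for some $\theta$ and $v\neq0$, this value is a minimum and $v^*\pw X(\theta)v=0$. The eigenvalue equation would then give $v^*(F*V)(\theta)v=0$. Thus $X>0$ everywhere.

\emph{Upper bound.} For $\gamma>\alpha$, the function
\[
X_\gamma(\theta)=\int_0^\infty\ex^{-2\gamma t}\,\Phi(t,\theta-\omega t)\Phi(t,\theta-\omega t)^*\dd t
\]
is continuous and positive definite. It is continuously differentiable in the direction $\omega$, with $-\pw X_\gamma+JX_\gamma+X_\gamma J^*=2\gamma X_\gamma-I$. The Fej\'er means of $X_\gamma$ and $\pw X_\gamma$ converge uniformly. Hence there is a fixed trigonometric polynomial $X^\circ>0$ with
\[
-\pw X^\circ+JX^\circ+X^\circ J^*\leq2\gamma X^\circ-\tfrac12I .
\]
As $N\to\infty$, $GX^\circ$ converges uniformly to the left-hand side, because $\eta\to0$ and $\varrho(F*X^\circ-X^\circ)=O(\varrho/N)$. For large $N$ we therefore have $GX^\circ\leq2\gamma X^\circ$, and positivity gives $\ex^{Gt}X^\circ\leq\ex^{2\gamma t}X^\circ$. Since $X$ is bounded above by a multiple of $X^\circ$, it follows that $\Lambda_N\leq2\gamma$.

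\emph{Lower bound.} Let $Q(t,\theta)$ solve
\begin{align}\label{eq:Q}
\partial_tQ=\pw Q+\cK^*Q,\qquad Q(0,\theta)=I .
\end{align}
Along characteristics this is a linear ordinary differential equation, so $Q$ is continuously differentiable. For $\eta=0$ the solution is $\Phi^*\Phi$, by Equation~\eqref{eq:backward}. Iterated variation of constants adds only positive semidefinite terms, so $Q\geq\Phi^*\Phi$. Apply Lemma~\ref{lem:cone} of the appendix along two characteristics that differ by $\xi$. For $Z=Q/\tr Q$ it gives
\begin{align}\label{eq:Z}
Z\geq z_0I,\qquad Z(t,\theta)\geq(1-\Gamma\abs\xi)\,Z(t,\theta-\xi),\qquad z_0=\frac\eta{4j_0+n\eta},\quad\Gamma=\frac{4L}{\eta z_0},
\end{align}
for all $t\geq0$.

The eigenvalue equation can be written as $\cK X-\pw X=\Lambda_NX+V-F*V$. Together with~\eqref{eq:Q}, it implies
\[
(\partial_t-\pw)\tr(QX)=\Lambda_N\tr(QX)+\tr\big(Q(V-F*V)\big).
\]
We divide by $\tr(QX)>0$ and integrate over the torus. With $p=\tr(ZX)$ and $r=\tr(ZV)/p$,
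\begin{align}\label{eq:entropy}
\frac{\mathrm d}{\mathrm dt}\int\ln\tr(QX)\dd\theta=\Lambda_N+\int r\dd\theta-\int\frac{\tr\big(Z(F*V)\big)}{p}\dd\theta .
\end{align}
We now fix $t$ and show that the last two terms nearly cancel. Since $r=\varrho+\tr((\cK^*Z)X)/p$ and $p\geq z_0\tr X$, we have $\abs{r-\varrho}\leq m:=(2j_0+\eta)/z_0$. For large $N$, $m\leq\varrho/2$. Let $\bar r=\exp\int\ln r\dd\theta$. The inequalities $\ln(1+x)\geq x-x^2$ for $\abs x\leq\frac12$ and $\ex^x\geq1+x$ give
\[
\int r\dd\theta-\frac{m^2}\varrho\leq\bar r\leq2\varrho .
\]
If $\Gamma\abs\xi\leq1$, then~\eqref{eq:Z} and Jensen's inequality yield
\[
\int\frac{\tr\big(Z(\theta)V(\theta-\xi)\big)}{p(\theta)}\dd\theta
\geq(1-\Gamma\abs\xi)\int r(\theta-\xi)\frac{p(\theta-\xi)}{p(\theta)}\dd\theta\geq(1-\Gamma\abs\xi)\,\bar r .
\]
The function $p$ has dropped out because $\ln p$ and its translate have the same integral. The resulting inequality also holds if $\Gamma\abs\xi>1$, since its left-hand side is nonnegative. Integrating against $F(\xi)$, we find that the right-hand side of~\eqref{eq:entropy} is at most $\Lambda_N+\varepsilon_N$, where
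\[
\varepsilon_N=\frac{m^2}\varrho+2\varrho\,\Gamma\int\abs\xi F(\xi)\dd\xi=O(N^{-1/4}\ln N)
\]
does not depend on $t$. Finally, $\tr(QX)\geq c\norm\Phi^2$ with $c>0$ independent of $t$ and $\theta$. Integrating~\eqref{eq:entropy} over $[0,t]$, dividing by $t$ and using~\eqref{eq:alpha} gives $2\alpha\leq\Lambda_N+\varepsilon_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}: The edge exponent}\label{sec:proof:edge}

Let $\cR_{\mathcal I}(\lambda)$ be the resolvent $(\lambda-H_{\mathcal I})^{-1}$, extended by zero to $\ell^2(\Z;\Cs^n)$. For the empty interval it is zero for all $\lambda$. We say that intervals converge if their indicator functions converge pointwise.

\begin{lemma}\label{lem:resolvent}
If $\mathcal I_j\to\mathcal I$, then on every compact subset of the resolvent set of $H_{\mathcal I}$, the resolvents $\cR_{\mathcal I_j}$ exist for large $j$ and converge uniformly in norm to $\cR_{\mathcal I}$. In particular, the spectral projections for a circle in that resolvent set converge in norm and eventually have the rank of their limit.
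\end{lemma}
\begin{proof}
Fix $\lambda_0>\norm\cJ$ and let $D_{\mathcal I}=\diag\big(1_{\mathcal I}(k)/(\lambda_0+\ic\omega k)\big)$. The entries tend to zero as $\abs k\to\infty$, uniformly in $\mathcal I$. Hence $D_{\mathcal I_j}\to D_{\mathcal I}$ in norm, and the same is true for $\cR_{\mathcal I}(\lambda_0)=(I-D_{\mathcal I}\cJ)^{-1}D_{\mathcal I}$. A point $\lambda$ lies in the resolvent set exactly if $I+(\lambda-\lambda_0)\cR_{\mathcal I}(\lambda_0)$ is invertible, and $\cR_{\mathcal I}(\lambda)$ is then this inverse times $\cR_{\mathcal I}(\lambda_0)$. The claim follows from the continuity of inversion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
i) After decreasing $\gamma$ slightly, we may assume that no eigenvalue of $H_\pm$ has real part $\gamma$. Let $\cS_\pm$ be the set of eigenvalues of $H_\pm$ with real part larger than $\gamma$. None of them is visible.

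Consider intervals $\mathcal I_j$ whose lengths are infinite or tend to infinity, and points $\lambda_j$ with $\re\lambda_j\geq\gamma$ and $\norm{\cR_{\mathcal I_j}(\lambda_j)}\to\infty$. At an eigenvalue, the norm is read as $\infty$. The real parts of the $\lambda_j$ are bounded, since the Hermitian part of $H_{\mathcal I}$ has norm at most $\norm\cJ$. After passing to a subsequence, there are integers $m_j$ such that $\lambda_j-\ic\omega m_j\to\lambda$ and $\mathcal I_j+m_j\to\mathcal I$, where $\mathcal I$ is empty, $\Z$, or a half-line. By~\eqref{eq:shift} and Lemma~\ref{lem:resolvent}, $\lambda$ lies in the spectrum of $H_{\mathcal I}$. This excludes the empty interval. It also excludes $\Z$, by~\eqref{eq:U} and $\re\lambda>\alpha$. After changing the $m_j$ by a constant, the intervals $\mathcal I_j+m_j$ therefore eventually have the endpoint $0$, and $\lambda$ belongs to the corresponding set $\cS_\pm$.

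Applied to the two fixed half-lines, this argument shows that $\cS_\pm$ are bounded and hence finite. Applied to the intervals $[-N,N]$, it has two consequences for large $N$:
\begin{enumerate}
\item[(a)] The resolvent of $H$ is bounded on the line $\re\lambda=\gamma$, uniformly in $N$.
\item[(b)] All eigenvalues of $H$ with $\re\lambda\geq\gamma$ lie in discs of a fixed small radius around the points of $\cS_\pm\pm\ic\omega N$.
\end{enumerate}
The generalized eigenspace of $H_+$ for a point of $\cS_+$ is supported in $[0,N-1]$ once $N$ is large. It is then invariant under $H_{[0,2N]}$. By the equality of ranks in Lemma~\ref{lem:resolvent}, it is the whole spectral subspace of $H_{[0,2N]}$ for the surrounding disc. Its vectors have a vanishing central block. The same holds at the other edge. By (b), $C$ annihilates all generalized eigenvectors of $H$ with $\re\lambda\geq\gamma$. Hence $\ex^{-\gamma t}C\ex^{Ht}$ decays exponentially for each large $N$.

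We now use Equation~\eqref{eq:residual} with $\Sigma=0$, and write $E_\gamma=\ex^{-\gamma t}E$ and $r_\gamma=\ex^{-\gamma t}r$. Fix $\gamma_0\in(\alpha,\gamma)$ and $\beta'\in(\beta,b)$. Lemma~\ref{lem:strip} gives $\norm{R_k(t)}\leq c\,\ex^{\gamma_0t-\beta'\abs k}$, where $c$ denotes constants independent of $N$. Thus $E_\gamma$ and $r_\gamma$ decay exponentially, and $\norm{r_\gamma}_{L^2(0,\infty)}\leq c\,\ex^{-\beta'N}$. On the line $\re\lambda=\gamma$, the Laplace transforms satisfy $\hat E=\hat r(\lambda-H)^{-1}$. Plancherel's theorem in the Frobenius norm and (a) give $\norm{E_\gamma}_{L^2(0,\infty)}\leq c\,\ex^{-\beta'N}$. Integrating
\[
\frac{\mathrm d}{\mathrm dt}\norm{E_\gamma}_{\mathrm F}^2\leq2(\norm\cJ+\abs\gamma)\norm{E_\gamma}_{\mathrm F}^2+2\norm{E_\gamma}_{\mathrm F}\norm{r_\gamma}_{\mathrm F}
\]
yields $\sup_t\norm{E_\gamma(t)}\leq c\,\ex^{-\beta'N}$. Equation~\eqref{eq:split} completes the proof of i).

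ii) Let $\lambda$ be a visible eigenvalue with $\re\lambda>\gamma$. We treat the case of $H_+$, the other being symmetric. Let the columns of $V=(V_k)_{k\geq0}$ be a basis of the generalized eigenspace. Then $H_+V=VB$, where $\lambda$ is the only eigenvalue of $B$. Row by row,
\[
V_k(B+\ic\omega k)=\sum_{l\geq0}J_{k-l}V_l .
\]
Fix $0<\beta<b$ and consider the bounded weights $\phi_k=\ex^{\beta\min\{k,m\}}$. Since $\phi_k\leq\ex^{\beta\abs{k-l}}\phi_l$, there is a $k_0$ independent of $m$ such that $\phi_k\norm{V_k}\leq\frac12\sup_l\phi_l\norm{V_l}$ for $k\geq k_0$. The supremum is therefore attained below $k_0$. Letting $m\to\infty$ shows that $\ex^{\beta k}\norm{V_k}$ is bounded.

The sequence $\ex^{\beta k/2}\norm{V_k}$ thus tends to zero, but it is not eventually zero. By taking maxima over its tails, we find infinitely many $N$ with
\[
V_N\neq0,\qquad\norm{V_k}\leq\ex^{-\beta(k-N)/2}\norm{V_N}\quad\text{for all }k\geq N .
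\]
For these $N$, put $H'=H_{[0,2N]}$ and $V'=(V_k)_{0\leq k\leq2N}$. Then $H'V'=V'B+\rho$, where $\rho$ involves only the blocks with $k>2N$. Hence $\norm\rho=o(\norm{V_N})$. We integrate the identity
\[
(\zeta-H')^{-1}V'=V'(\zeta-B)^{-1}+(\zeta-H')^{-1}\rho\,(\zeta-B)^{-1}
\]
over a small circle around $\lambda$ in the half-plane $\re\zeta>\gamma$. By Lemma~\ref{lem:resolvent}, the associated spectral projection $\mathcal P$ of $H'$ satisfies $\mathcal PV'=V'+o(\norm{V_N})$. The central block of $\mathcal PV'$ is therefore nonzero for large $N$.

By~\eqref{eq:shift}, $C$ does not annihilate the spectral subspace of $H$ for $\re\zeta>\gamma$. So $\ex^{-\gamma t}C\ex^{Ht}$ is unbounded. Its blocks are the Fourier coefficients of $\theta\mapsto\ex^{-\gamma t}C\ex^{Ht}W_\theta$, which must be unbounded as well. As $\ex^{-\gamma t}\Phi$ is bounded, ii) follows.
\end{proof}

\section{Examples}\label{sec:examples}

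The first example shows that the layer cannot be omitted from Theorem~\ref{thm:error}. The second shows why Section~\ref{sec:stability} does not use the eigenvalues of $H$ or $A$.

\subsection{Scalar example}

The equation
\begin{align}\label{eq:scalar}
\dot y=\big(-\tfrac12+2\cos t\big)y
\end{align}
belongs to the scalar test family of~\cite{BL25}. Its fundamental solution $\ex^{-t/2+2\sin t}$ decays exponentially, and Assumption~\ref{assu} holds for every $b$.

\begin{theorem}[Failure of a time-independent bound]\label{thm:scalar}
For Equation~\eqref{eq:scalar} and every $N\geq2$, the function $\ex^{-t/20}C\ex^{Ht}W_0$ is unbounded for $t\geq0$.
\end{theorem}

\begin{proof}
We look for an eigenvalue $-\frac12+\ic(x-1)$ of $H_{[0,2N]}$ with eigenvector $v_k=(-\ic)^ku_k$. The eigenvalue equation is
\[
u_{k-1}-u_{k+1}=(x+k-1)u_k\quad(0\leq k\leq2N),\qquad u_{-1}=u_{2N+1}=0 .
\]
For $\re x>-\frac14$, define $r_{2N+1}=0$ and $r_k=(x+k-1+r_{k+1})^{-1}$ for $k=2N,\dots,2$. By induction, these $r_k$ are holomorphic and nonzero, with $\re r_k\geq0$ and $\abs{r_k}\leq(k-\frac54)^{-1}$. The equations with $k\geq1$ are solved by $u_k=r_ku_{k-1}$ for $k\geq2$ and $u_0=xu_1+u_2$. With the normalization $u_3=1$, we have $u_2=x+2+r_4$ and $u_1=(x+1)u_2+1$. The remaining equation $u_1+(x-1)u_0=0$ becomes
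\begin{align}\label{eq:char}
(x^2+x)^2+(x^2+x)+1+r_4(x)\,x(x^2+1)=0 .
\end{align}
The polynomial formed by the first three terms has the roots $x_0$, $\bar x_0$, $-1-\bar x_0$ and $-1-x_0$, where $x_0^2+x_0=\ex^{-2\pi\ic/3}$ and $x_0\approx0.0707-0.7587\,\ic$. On the circle $\abs{x-x_0}=0.2$, its modulus is at least $0.2\cdot1.31\cdot0.94\cdot1.69>0.41$. The last term of~\eqref{eq:char} has modulus at most $\frac4{11}\cdot0.97\cdot0.46\cdot1.97<0.33$ there. By Rouch\'e's theorem, Equation~\eqref{eq:char} has a root inside the circle, and this root has $\im x<-0.55$. Hence $H$ has an eigenvalue $\lambda$ with $\re\lambda=-\frac12-\im x>\frac1{20}$.

The central entry $v_N$ of the eigenvector is nonzero. Since $u_0-u_2=xu_1$, the sum of its entries satisfies
\[
\Big\vert\sum_kv_k\Big\vert\geq\abs{x-\ic}\abs{u_1}-\sum_{k\geq3}\abs{u_k}\geq\Big(1.55-\frac43\cdot\frac47\cdot\frac{11}7\Big)\abs{u_1}>0 .
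\]
The matrix $H$ is complex symmetric and tridiagonal with nonzero off-diagonal entries, so its eigenspaces are one-dimensional. The leading Laurent coefficient of $(\zeta-H)^{-1}$ at $\lambda$ is therefore a nonzero multiple of $vv^{\mathrm T}$. Thus the Laplace transform $C(\zeta-H)^{-1}W_0$ has a pole at $\lambda$. This would be impossible if $C\ex^{Ht}W_0$ were $O(\ex^{t/20})$.
\end{proof}

For the same equation, $\beta_*(0)=\infty$ by Lemma~\ref{lem:strip}. With the standard layer, the maximal error over all $t\geq0$ therefore tends to zero faster than any exponential in $N$.

\subsection{Two-frequency systems with identical Hill spectra}\label{sec:twins}

The next construction combines a topologically nontrivial two-frequency drive, as in~\cite{MRH17}, with the imaginary gauge transformation of Hatano and Nelson~\cite{HN96}.

\begin{theorem}[Hill eigenvalues do not determine quasi-periodic stability]\label{thm:twins}
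For every rationally independent $\omega\in\R^2$ there are $c>0$ and two systems with real-valued analytic $4\times4$ coefficients and top Lyapunov exponents $-c$ and $+c$, whose Hill matrices are similar for every finite set of harmonics. All eigenvalues of these matrices have real part $-c$. If the same layer is added to both, the matrices remain similar and all eigenvalues have real part at most $-c$.
\end{theorem}

\begin{proof}
For $\theta\in\R^2$ and $j=0,1$, let
\[
v_j(\theta)=\sum_{m\in\Z}\ex^{\ic m\theta_2}\,\ex^{-(\theta_1+2\pi m-j\pi)^2}.
\]
For each $\theta$, one of the two series has a term of modulus at least $\ex^{-\pi^2/4}$, which exceeds the sum of the moduli of its other terms. So $v_0$ and $v_1$ have no common real zero, and
\[
P=\frac1{\sqrt{\abs{v_0}^2+\abs{v_1}^2}}\begin{pmatrix}v_0&-\bar v_1\\v_1&\bar v_0\end{pmatrix}
\]
is real analytic and unitary with determinant one. It is $2\pi$-periodic in $\theta_2$. With $D=\diag(1,-1)$,
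\begin{align}\label{eq:twist}
P(\theta_1+2\pi,\theta_2)=P(\theta_1,\theta_2)\,\ex^{-\ic\theta_2D}.
\end{align}
By these two relations, $P$ extends holomorphically to a neighborhood of some strip $S_{3y}$ with $y>0$. Define
\[
B=(\pw P)P^{-1}+\frac{\ic\omega_2\theta_1}{2\pi}PDP^{-1}.
\]
Under $\theta_1\mapsto\theta_1+2\pi$, the two terms change by $\mp\ic\omega_2PDP^{-1}$. Hence $B$ is periodic in both variables. It is skew-Hermitian for real $\theta$, and its fundamental solution matrix is
\[
P(\theta+\omega t)\,\ex^{\ic\varphi(t)D}P(\theta)^{-1},\qquad\varphi(t)=\frac{\omega_2}{2\pi}\int_0^t(\theta_1+\omega_1s)\dd s .
\]
If $\theta_2$ is replaced by $\theta_2+\ic y$, the middle factor remains unitary. By~\eqref{eq:twist}, the norm of the product then lies between two positive multiples of $\ex^{\abs{\omega_1}yt/2\pi}$. With $c=\abs{\omega_1}y/4\pi$, the systems
\[
J^-(\theta)=B(\theta)-cI,\qquad J^+(\theta)=B(\theta_1,\theta_2+\ic y)-cI
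\]
thus have the exponents $-c$ and $+c$.

Their Fourier coefficients satisfy $J^+_k=\ex^{-k_2y}J^-_k$. Their finite Hill matrices are therefore conjugate by $\diag(\ex^{-k_2y}I)$, which commutes with $\Sigma$. The Hill matrix of $J^-$ is a skew-Hermitian matrix minus $cI$, and $\Sigma\geq0$. This locates the eigenvalues.

Finally, separate the state into real and imaginary parts. The resulting real systems are conjugate, by a constant unitary matrix, to $\diag(J^\pm,\overline{J^\pm})$. For the second diagonal block, the same argument applies with $-y$ in place of $y$.
\end{proof}

The real parts of the Hill eigenvalues of $J^+$ do not change with $N$, so they appear fully converged. Every sorting criterion nevertheless classifies this unstable system as stable. In contrast, Theorem~\ref{thm:cert} never certifies a rate below $c$, and Theorem~\ref{thm:quad} gives $\Lambda_N\to2c$.

The computation also shows that $\beta_*(0)\leq2y$ for the stable system $J^-$. Since $y$ can be decreased without changing $B$, the time-independent convergence rate for $d=2$ can be arbitrarily small at a fixed decay rate of the Fourier coefficients.

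\section{Conclusion}\label{sec:conclusion}

The obstacle to a time-independent error bound for the Koopman-Hill projection of a periodic system is the sharp edge of the truncation, which can carry growing modes even if the system is stable. An absorbing layer removes this obstacle at the cost of a change in the diagonal of the Hill matrix. For exponentially stable analytic systems with any number of frequencies, the resulting time-invariant model converges uniformly for all $t\geq0$, at the best exponential rate that its harmonics allow. Under the weaker assumption~\eqref{eq:L}, the top Lyapunov exponent is the limit of guaranteed upper bounds, and twice this exponent is the limit of an eigenvalue of the quadratic lift.

The results have limits. They concern only the top exponent, so the neutral directions of an autonomous periodic or quasi-periodic motion must be removed before Theorem~\ref{thm:cert} can certify its stability. The parameters of the layer and of the taper were chosen for simple proofs and have not been tuned numerically. No convergence rate is claimed for $\gamma_N$ or $\Lambda_N$. For the unmodified projection, the borderline case $\gamma=\mu$ remains open, and the subharmonic formulation of~\cite{BL25} has not been treated.

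\appendix
\section{Estimates for the regularized quadratic equation}

\begin{lemma}\label{lem:cone}
For $i=1,2$, let $J^{(i)}(t)$ be continuous with $\Vert J^{(i)}\Vert\leq j_0$ and $\Vert J^{(1)}-J^{(2)}\Vert\leq\Delta$. Let $\eta>0$, and let $Q_i$ solve
\[
\dot Q_i=J^{(i)*}Q_i+Q_iJ^{(i)}+\eta\tr(Q_i)I,\qquad Q_i(0)=I .
\]
Then, with $z_0=\eta/(4j_0+n\eta)$, the matrices $Z_i=Q_i/\tr Q_i$ satisfy for all $t\geq0$
\[
Z_i\geq z_0I,\qquad Z_1\geq\Big(1-\frac{4\Delta}{\eta z_0}\Big)Z_2 .
\]
\end{lemma}

\begin{proof}
The $Q_i$ are positive definite by variation of constants. The extreme eigenvalues used below are locally Lipschitz in $t$. Wherever such an eigenvalue is differentiable, its derivative equals that of the Rayleigh quotient at a fixed extremal vector, because their difference has an extremum there.

Omitting the index, $\dot Z=J^*Z+ZJ+\eta I-qZ$ with $q=2\re\tr(ZJ)+n\eta\leq2j_0+n\eta$. The smallest eigenvalue $\zeta$ of $Z$ therefore satisfies $\dot\zeta\geq\eta-(4j_0+n\eta)\zeta$ almost everywhere. Since $\zeta(0)=1/n\geq z_0$, the first claim follows.

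Let $s$ and $s'$ be the smallest numbers with $Q_1\leq sQ_2$ and $Q_2\leq s'Q_1$. Put
\[
u=\frac{\tr Q_1}{s\tr Q_2}\in(0,1],\qquad u'=\frac{\tr Q_2}{s'\tr Q_1}\in(0,1],\qquad\psi=uu'=\frac1{ss'} .
\]
For a unit vector $v$ with $Q_1v=sQ_2v$, we have almost everywhere
\[
\dot s\,v^*Q_2v=v^*(\dot Q_1-s\dot Q_2)v=2s\re\big(v^*Q_2(J^{(1)}-J^{(2)})v\big)-\eta s(1-u)\tr Q_2 .
\]
As $z_0\tr Q_2\leq v^*Q_2v\leq\tr Q_2$, this gives $\dot s/s\leq2\Delta/z_0-\eta(1-u)$. The same holds for $s'$ and $u'$. Adding both inequalities and using $(1-u)+(1-u')\geq1-\psi$, we obtain
\[
\dot\psi/\psi\geq\eta(1-\psi)-4\Delta/z_0 .
\]
Since $\psi(0)=1$, it follows that $\psi\geq1-4\Delta/(\eta z_0)$ for all $t\geq0$. Finally, $Z_1\geq u'Z_2\geq\psi Z_2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BL23} F.~Bayer, R.~I.~Leine, Sorting-free Hill-based stability analysis of periodic solutions through Koopman analysis, Nonlinear Dyn. 111 (2023) 8439--8466.
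\bibitem{BL25} F.~Bayer, R.~I.~Leine, Explicit error bounds and guaranteed convergence of the Koopman-Hill projection stability method for linear time-periodic dynamics, arXiv:2503.21318 (2025).
\bibitem{Wu25} J.~Wu, L.~Hong, M.~Li, J.~Jiang, General multi-steps variable-coefficient formulation for computing quasi-periodic solutions with multiple base frequencies, arXiv:2505.02021 (2025).
\bibitem{Zhou04} J.~Zhou, T.~Hagiwara, M.~Araki, Spectral characteristics and eigenvalues computation of the harmonic state operators in continuous-time periodic systems, Systems Control Lett. 53 (2004) 141--155.
\bibitem{LT10} A.~Lazarus, O.~Thomas, A harmonic-based method for computing the stability of periodic solutions of dynamical systems, C. R. M\'ecanique 338 (2010) 510--517.
\bibitem{RD22} P.~Riedinger, J.~Daafouz, Solving infinite-dimensional harmonic Lyapunov and Riccati equations, arXiv:2203.09774 (2022).
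\bibitem{Eli92} L.~H.~Eliasson, Floquet solutions for the 1-dimensional quasi-periodic Schr\"odinger equation, Comm. Math. Phys. 146 (1992) 447--482.
\bibitem{SBL26} A.~Sch\"utz, F.~Bayer, R.~I.~Leine, Koopman-based stability analysis of differential-algebraic equations with applications to frictional multibody systems, arXiv:2607.17339 (2026).
\bibitem{MF23} K.~Mizuta, K.~Fujii, Optimal Hamiltonian simulation for time-periodic systems, Quantum 7 (2023) 962.
\bibitem{KK86} R.~Kosloff, D.~Kosloff, Absorbing boundaries for wave propagation problems, J. Comput. Phys. 63 (1986) 363--376.
\bibitem{Tad89} E.~Tadmor, Convergence of spectral methods for nonlinear conservation laws, SIAM J. Numer. Anal. 26 (1989) 30--44.
\bibitem{HE14} H.~Huang, K.~Ekici, Stabilization of high-dimensional harmonic balance solvers using time spectral viscosity, AIAA J. 52 (2014) 1784--1794.
\bibitem{CL99} C.~Chicone, Y.~Latushkin, Evolution Semigroups in Dynamical Systems and Differential Equations, American Mathematical Society, 1999.
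\bibitem{CCL24} S.~N.~Chandler-Wilde, R.~Chonchaiya, M.~Lindner, On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators, J. Spectr. Theory 14 (2024) 719--804.
\bibitem{Lin06} M.~Lindner, Infinite Matrices and their Finite Sections, Birkh\"auser, 2006.
\bibitem{CF20} H.~Crimmins, G.~Froyland, Fourier approximation of the statistical properties of Anosov maps on tori, Nonlinearity 33 (2020) 6244--6296.
\bibitem{You86} L.-S.~Young, Random perturbations of matrix cocycles, Ergodic Theory Dynam. Systems 6 (1986) 627--637.
\bibitem{Bir57} G.~Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957) 219--227.
\bibitem{Fur97} A.~Furman, On the multiplicative ergodic theorem for uniquely ergodic systems, Ann. Inst. H. Poincar\'e Probab. Statist. 33 (1997) 797--815.
\bibitem{SV70} H.~Schneider, M.~Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal. 7 (1970) 508--519.
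\bibitem{MRH17} I.~Martin, G.~Refael, B.~Halperin, Topological frequency conversion in strongly driven quantum systems, Phys. Rev. X 7 (2017) 041008.
\bibitem{HN96} N.~Hatano, D.~R.~Nelson, Localization transitions in non-Hermitian quantum mechanics, Phys. Rev. Lett. 77 (1996) 570--573.
\end{thebibliography}

\end{document}
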